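\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}{{\mathbf E}}
\renewcommand{\P}{{\mathbf P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{{\mathcal E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ep}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\title{How long can extra updates delay mixing?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peres and Winkler proved that extra heat-bath updates cannot delay the mixing of a
monotone spin system started at its top state, and Holroyd showed that without
monotonicity they can. We show that the delay can be exponential, even in a local
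system that mixes in ${\rm O}(n\log n)$ steps. Our examples are nearest-neighbor systems
with hard constraints and boundedly many spins, on $n$-vertex trees of bounded degree.
Their Glauber dynamics mixes in ${\rm O}(n\log n)$ steps, yet any sequence of at most
$e^{cn}$ updates can be padded with extra updates so that, from every initial state,
the distance to stationarity stays above $1-e^{-cn}$. The same holds for proper list
colorings of certain planar graphs of bounded degree. The padded schedule is periodic and
does not look at the spins. For any $\ep>0$ we can arrange that its period is at most
$L=e^{\Theta(n)}$ and that it needs more than $L^{1-\ep}$ periods to mix. Both the
exponential scale and the exponent $1$ are best possible.
\end{abstract}

\section{Introduction}

A heat-bath update replaces the spin at one site by a sample from its conditional law
given all the other spins. No such update increases the distance to the stationary
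distribution $\pi$, so it is tempting to believe that inserting updates into a schedule
can only help. The censoring inequality of Peres and Winkler \cite{PW} confirms this for
monotone systems started at the top configuration. Holroyd \cite{Ho} found that it fails
for proper $4$-colorings of a triangle, where one inserted update can leave the chain
further from $\pi$.

An example on three sites does not tell us whether the failure matters for mixing times.
Many uses of censoring could absorb the loss of a constant factor, or even a polynomial
one, and one might hope for such a weakened inequality in every rapidly mixing system
with local interactions. We show that there is none. In outline:
\begin{itemize}
\item There are hard-constraint systems on bounded-degree trees, with boundedly many
spins, which mix after ${\rm O}(n\log n)$ random updates, but which extra updates can keep
far from equilibrium for exponentially many passes through the sites.
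\item The same happens for proper list colorings of certain bounded-degree planar
graphs, with a palette of fixed size.
\item For systems of this kind the delay is essentially the largest possible, whether it
is measured against the number of sites or against the number of updates in a pass.
\end{itemize}
Precise statements and earlier work are in \S1.2. The construction occupies \S2,
colorings are treated in \S3, and upper bounds in \S4.

\subsection{Terminology}

A {\em system} has a set $V$ of $n$ sites, a finite set $S_v$ of spins for each site, a
set $\Omega\subseteq\prod_vS_v$ of configurations, and a distribution $\pi$ that is
positive on $\Omega$. It is {\bf uniform} if $\pi$ is uniform. It is a
{\bf nearest-neighbor} system on a graph with vertex set $V$ if $\Omega$ consists of all
assignments satisfying one constraint on the pair $(\sigma_u,\sigma_v)$ for each edge
$uv$. The constraint may depend on the edge.

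Let $P_v$ be the kernel of the heat-bath update at $v$; it is an orthogonal projection
in $L^2(\pi)$. For a word $w=v_1\cdots v_t$ put $P_w=P_{v_1}\cdots P_{v_t}$. A
{\bf round} is a word that contains every site at least once. We write $\|\mu-\nu\|$ for
total variation distance, $\|f\|_2$ for the norm in $L^2(\pi)$, and
$\Ent(h)=\E[h\log h]-\E h\log\E h$.

A {\bf move} at $v$ is an unordered pair of configurations that differ at $v$ and nowhere
else. For $W\subseteq V$, the {\bf $W$-classes} are the connected components of $\Omega$
under moves at sites of $W$. In a uniform system, let $\Pi_W$ be the kernel that jumps to
a uniform element of the current $W$-class. This need not be the usual block update,
because hard constraints may split the configurations that agree off $W$ into many classes.
Also put
$$
\D_W(f)=\frac1{|\Omega|}\sum_{\{\sigma,\tau\}}\big(f(\sigma)-f(\tau)\big)^2,
$$
the sum being over all moves at sites of $W$. If there are at most $q$ spins per site, then
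\begin{equation}\label{forms}
\|f-P_vf\|_2^2\le \D_{\{v\}}(f)\le q\,\|f-P_vf\|_2^2 .
\end{equation}

\subsection{Main results}

\begin{theorem}\label{main}
For every $\ep\in(0,1)$ there are positive constants $q,\Delta,c,C$ with the following
property. For infinitely many $n$ there are a uniform nearest-neighbor system on an
$n$-vertex tree, with degrees at most $\Delta$ and at most $q$ spins per site, a number
$L$ with $e^{cn}\le L^{1-\ep}\le L\le e^{Cn}$, and a round $w$ of length at most $L$, such
that for every $\sigma\in\Omega$:
\begin{enumerate}
\item[(a)] If $v_1,\dots,v_t$ are independent uniformly random sites, then
$$\E\,\|P_{v_1\cdots v_t}(\sigma,\cdot)-\pi\|\le C\sqrt n\,e^{-t/(Cn)} .$$
In particular, Glauber dynamics mixes in ${\rm O}(n\log n)$ steps.
\item[(b)] For all $m\le L^{1-\ep}$,
$$\|P_w^m(\sigma,\cdot)-\pi\|\ge 1-e^{-cn}.$$
\end{enumerate}
\end{theorem}

\begin{theorem}\label{color}
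Theorem~\ref{main} remains true when the systems on trees are replaced by uniform proper
list colorings of suitable bipartite planar graphs, with degrees at most $\Delta$ and
lists drawn from a palette of $q$ colors.
\end{theorem}

Every word of length $m$ is a subsequence of $w^m$: take one letter from each copy of
$w$. So in these systems {\em any} schedule of at most $e^{cn}$ updates can be spoiled by
inserting more. In the language of \cite{PW}, censoring turns an exponentially slow
schedule into Glauber dynamics.

\begin{corollary}
In either family of systems, start anywhere and let $\mu$ be the law after the updates
$w^m$. Let $\nu$ be the law obtained when all but one update of each copy of $w$ is
censored, the survivors being at independent uniformly random sites. There is a constant
$C'$ such that, for $C'n\log n\le m\le e^{cn}$,
$$\|\nu-\pi\|\le 1/n\qquad\text{and}\qquad\|\mu-\pi\|\ge1-e^{-cn}.$$
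\end{corollary}

The closest earlier results concern the order of a systematic scan. Roberts and
Rosenthal \cite{RR} and He, De Sa, Mitliagkas and R\'e \cite{HDMR} gave examples, of
unbounded degree, in which a scan is polynomially slower than random updates. Gaitonde
and Mossel \cite{GM} proved that, in terms of spectral gaps, the loss is always at most
polynomial in $n$ and in the length of the round. On graphs of bounded degree, a scan that
visits each site {\em exactly once} loses only a constant factor in variance contraction;
see Blanca and Rafid \cite[Theorem 1.2]{BR} and the detectability lemma \cite{AAV}. That
result applies to our systems, so the delay is caused entirely by repeated visits. We
will see in \S4 that Theorem~\ref{main} matches the bound of \cite{GM} up to the $\ep$ in
the exponent.

The idea that many projections, each causing a tiny loss, can drag a vector a long way is
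not new. It is the Zeno effect, and it underlies the divergent products of Hilbert space
projections found by Paszkiewicz \cite{Pa} and by Kopeck\'a and M\"uller \cite{KM}.
Komisarski \cite{Ko} exploited it for sequences of conditional expectations, and
Czartowski, de Oliveira Junior and Korzekwa \cite{COK} used it to approximate
permutations by thermalizations with a large memory. Those constructions are free to
choose subspaces or partitions with no local structure. We must produce exponentially
fine steps from $n$ local updates with boundedly many outcomes, in a system that is itself
rapidly mixing.

Our proof relies on hard constraints. We do not know whether a superpolynomial delay is
possible when all interactions are bounded and strictly positive.

\section{Proof of the exponential delay (Theorem~\ref{main})}

We first build a system with local constraints that are not pairwise, called the
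{\em counter}. It stores a $k$-digit number $X$ in base $M$, next to an Ising chain. For
each digit there are $2M$ ``keys'', each of which flips an Ising spin and changes that
digit. Using different keys in random order scrambles $X$. If only one key per digit is in
use, however, a corrected version of $X$ is conserved. Our schedule runs through all
these conservation laws in about $(4M)^k$ steps, each of which changes the conserved
quantity by a bounded martingale increment. Thus one round moves $X$ by about
$(4M)^{k/2}$, far less than its range $M^k$. Auxiliary sites will then turn the counter
into a system on a tree.

Fix an integer $M$ so large that
\begin{equation}\label{M}
M/32\ge(1300M)^{1-\ep}.
\end{equation}
In this section and the next, ``bounded'' means bounded in terms of $M$ alone, and $C$
denotes such a constant, which may change from line to line. All systems are uniform,
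with a bounded number $q$ of spins per site. We begin with a crude path bound.

\begin{lemma}\label{paths}
Suppose that every $W$-class has at most $N$ elements. If $\sigma$ has law $\pi$ and
$\tau$ is a random configuration in the $W$-class of $\sigma$, then
$\E(f(\sigma)-f(\tau))^2\le N^2\D_W(f)$. In particular,
$\|f-\Pi_Wf\|_2^2\le N^2\D_W(f)$.
\end{lemma}

\begin{proof}
Apply Cauchy--Schwarz along a simple path from $\sigma$ to $\tau$. It shows that
$(f(\sigma)-f(\tau))^2$ is at most $N$ times the sum of the squared increments of $f$ over
all moves in the class at sites of $W$. Each class has probability at most $N/|\Omega|$.
For the last claim, take $\tau$ uniform in the class.
\end{proof}

\subsection{The counter}

Put $B=2M$ and fix a prime $K>3M(M+1)$. There are two kinds of sites.
\begin{itemize}
\item For $0\le j\le k$ and $0\le b<B$, the {\em key} $(j,b)$ has a spin $p_{j,b}\in\Z_K$.
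\item For $0\le j\le k+1$, {\em link} $j$ has a spin $(c_j,\beta_j)$, made of a
{\em carry} $c_j\in\Z_K$ and a {\em bond} $\beta_j\in\{0,\pm1,\pm2\}$. We require $c_0=0$.
\end{itemize}
{\em Level} $j$, for $0\le j\le k$, consists of the keys $(j,b)$ and the links $j$ and
$j+1$. An assignment is a configuration if, at each level,
\begin{equation}\label{level}
\begin{gathered}
\ell_j:=\sum_b p_{j,b}\in\{0,1\},\qquad
d_j:=\sum_b b\,p_{j,b}+c_j-Mc_{j+1}\in\{0,\dots,3M-1\},\\
\beta_js_j\ge0\quad\text{and}\quad\beta_{j+1}s_j\ge0,\qquad\text{where } s_j=2\ell_j-1 .
\end{gathered}
\end{equation}
The two sums are computed in $\Z_K$. The {\em bit} $\ell_j$ and the {\em digit} $d_j$ are
then regarded as integers in the stated ranges.

We can solve (\ref{level}) for $p_{j,1}$ and then for $p_{j,0}$. So a configuration is
specified by arbitrary values of the {\em coordinates}
\begin{equation}\label{coords}
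\ell_j,\quad d_j,\quad c_{j+1},\quad p_{j,2},\dots,p_{j,B-1}\qquad(0\le j\le k),
\end{equation}
together with bonds compatible with the bits. For $1\le j\le k$ the bond $\beta_j$ has
three possible values if $s_{j-1}=s_j$, and otherwise must be $0$. The two end bonds always
have three possible values. (This is the Edwards--Sokal representation \cite{ES}.) Hence,
under $\pi$, the vector $s$ has the Ising law
$$\lambda(s)\ \propto\ 3^{\#\{j:\,s_{j-1}=s_j\}},$$
while the other coordinates in (\ref{coords}) are uniform and independent, of each other
and of $(s,\beta)$. Under $\lambda$, the vector $s$ is a symmetric Markov chain that keeps
its value with probability $3/4$. Set $s_{k+1}=0$ and $\xi_i=s_i-s_{i+1}/2$. Then
\begin{equation}\label{innov}
\E_\lambda[\xi_i\mid s_{i+1},\dots,s_k]=0\quad\text{and}\quad|\xi_i|\le3/2
\qquad(0\le i\le k).
\end{equation}

The number stored in the counter is
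$$X=\sum_{j=0}^kM^jd_j \pmod{M^k}.$$
Each value of $X$ arises from exactly $3^{k+1}M$ digit vectors. Indeed, if we choose
$d_0,\dots,d_{k-1}$ in turn, each is prescribed modulo $M$ and so has three options, while
$d_k$ is free. In particular, $X$ is uniform under $\pi$.

\begin{lemma}\label{moves}
A move at the key $(j,b)$ changes $\ell_j$ by some $t=\pm1$, changes $d_j$ by $tb$, and
changes no other bit or digit. A move at a link changes neither the bits nor $X$.
\end{lemma}

\begin{proof}
If $p_{j,b}$ changes by $t\ne0$ then so does $\ell_j$, whence $t=\pm1$. The change in
$d_j$ is congruent to $tb$ modulo $K$. Both numbers are less than $3M$ in absolute value,
so they are equal.

If $c_j$ changes, where $1\le j\le k$, then the changes $\delta_{j-1},\delta_j$ in the two
affected digits satisfy $\delta_{j-1}+M\delta_j\equiv0\pmod K$. Since
$|\delta_{j-1}+M\delta_j|<K$, this integer is $0$. Finally, $c_{k+1}$ affects only $d_k$,
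on which $X$ does not depend.
\end{proof}

For $0\le j\le k+1$ and ${\bf b}=(b_0,\dots,b_{j-1})\in\{0,\dots,B-1\}^j$, let
$W({\bf b})$ consist of all the links together with the keys $(i,b_i)$ for $i<j$. Put
$$Z_{\bf b}=X-\sum_{i<j}b_iM^i\ell_i\pmod{M^k}.$$

\begin{lemma}\label{classes}
The $W({\bf b})$-class of $\sigma$ consists of all configurations that agree with
$\sigma$ on the keys outside $W({\bf b})$ and have the same value of $Z_{\bf b}$. It has at
most $3M\cdot18^{k+1}$ elements. Under the uniform measure on this class,
$(s_0,\dots,s_{j-1})$ has law $\lambda(\,\cdot\mid s_j,\dots,s_k)$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set described. It contains the class of $\sigma$, by
Lemma~\ref{moves}.

With the keys outside $W({\bf b})$ fixed, the bit $\ell_i$ determines $p_{i,b_i}$ for
$i<j$. Since $M$ is invertible in $\Z_K$, each digit vector is then produced by exactly one
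choice of carries. So an element of $\mathcal C$ is specified by arbitrary bits
$\ell_0,\dots,\ell_{j-1}$, compatible bonds, and a digit vector giving the value of $X$
dictated by $Z_{\bf b}$. There are always $3^{k+1}M$ such digit vectors. Thus the bits
have the stated law under the uniform measure on $\mathcal C$, and
$|\mathcal C|\le2^{k+1}\cdot3^{k+2}\cdot3^{k+1}M$.

It remains to show that $\mathcal C$ is connected. Starting from any element, set all
bonds to $0$ and repeat the following. Use link $k+1$ to make $d_k=0$; then, if some digit
is at least $M$, take the largest $i$ with $d_i\ge M$ and add $1$ to $c_{i+1}$. This
subtracts $M$ from $d_i$ and adds $1$ to $d_{i+1}<M$, so it is legal and lowers the digit
sum. The process ends when the digits form the ordinary base-$M$ expansion of $X$. Hence
any two elements of $\mathcal C$ with the same bits are connected.

In this reduced form, any bit $\ell_i=0$ with $i<j$ can be raised by the key $(i,b_i)$,
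because $d_i+b_i\le3M-2$. By alternately reducing and raising, we connect every element of
$\mathcal C$ to one with $\ell_0=\dots=\ell_{j-1}=1$.
\end{proof}

\subsection{The schedule}

Let $U,U'\in\Z^r$, with coordinates numbered from $0$, and put $U_{-1}=0$. Let
$0\le j\le r$. We say that a {\em step} of {\em depth} $j$, with {\em label}
${\bf b}\in\{0,\dots,B-1\}^j$, leads from $U$ to $U'$ if
\begin{equation}\label{step}
\begin{gathered}
U_i-U_{i-1}=b_iB^i\quad\text{and}\quad|U'_i-U_i|\le1\qquad\text{for }i<j,\\
U_i'=U_i\qquad\text{for }i\ge j .
\end{gathered}
\end{equation}

\begin{lemma}\label{walk}
There is a closed walk from $0$ in $\Z^{k+1}$, made of $T\le(4M)^{k+1}$ steps, in which
every ${\bf b}\in\{0,\dots,B-1\}^{k+1}$ occurs as a label.
\end{lemma}

\begin{proof}
For $0\le y<B^r$ define $U^y\in\Z^r$ by $U^y_i=y\bmod B^{i+1}$. Steps of depth $r$ are
available at $U^y$, and their label is the list of base-$B$ digits of $y$. By induction on
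$r$ we construct a walk ${\rm Up}_r$ that visits $U^0,U^1,\dots,U^{B^r-1}$ in order, and a
walk ${\rm Down}_r$ that visits them in reverse order. For $r=0$ both are empty.

Let $y<B^r-1$, and suppose that the expansion of $y$ ends in exactly $h$ digits equal to
$B-1$; thus $h<r$. Then
$$
U_i^y=B^{i+1}-1,\quad U_i^{y+1}=0\quad(i<h),\qquad\quad
U_i^{y+1}=U_i^y+1\quad(i\ge h).
$$
To go from $U^y$ to $U^{y+1}$, make one step of depth $r$ that adds $1$ to all coordinates
$i\ge h$, and then run ${\rm Down}_h$ on the first $h$ coordinates. To go from $U^{y+1}$ to
$U^y$, make one step of depth $r$ that subtracts $1$ from all coordinates $i\ge h$, and
then run ${\rm Up}_h$ on the first $h$ coordinates. These walks are legal because
(\ref{step}) places no condition on the values of the frozen coordinates.

Both walks have length $T_r=\sum_{h<r}(B-1)B^{r-1-h}(1+T_h)$. So
$T_{r+1}=(2B-1)T_r+B-1$, which gives $2T_r=(2B-1)^r-1$. Now follow ${\rm Up}_{k+1}$ by
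${\rm Down}_{k+1}$. Every $U^y$ is left at least once by a step of full depth.
\end{proof}

Repeat this walk periodically. Let $U(t)$ be its position after $t$ steps, and let
$W_t=W({\bf b})$, where ${\bf b}$ is the label of step $t$. Note that $W_1,\dots,W_T$
together cover all the sites. The next lemma is the heart of the proof.

\begin{lemma}\label{mart}
Start at any configuration $\sigma_0$, and obtain $\sigma_t$ from $\sigma_{t-1}$ by
applying $\Pi_{W_t}$. For $m\ge0$ and $z>0$, the probability that $X(\sigma_{mT})$ is at
cyclic distance more than $z$ from $X(\sigma_0)$ is at most $9mT/(4z^2)$.
\end{lemma}

\begin{proof}
For $U\in\Z^{k+1}$ define a function with values in $\R/M^k\Z$ by
$$
Y_U=X-\sum_{i=0}^k2^{-i-1}U_i\,\xi_i=X-\sum_{i=0}^k2^{-i-1}(U_i-U_{i-1})\,s_i .
$$
Suppose step $t$ has depth $j$ and label ${\bf b}$, and let $U=U(t-1)$. For $i<j$,
(\ref{step}) and $B=2M$ give
$$2^{-i-1}(U_i-U_{i-1})s_i=b_iM^i\big(\ell_i-\tfrac12\big).$$
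So $Y_U$ equals $Z_{\bf b}$ plus a function of $s_j,\dots,s_k$, and is therefore constant
on $W_t$-classes. Consequently
$$
Y_{U(t)}(\sigma_t)-Y_{U(t-1)}(\sigma_{t-1})
=Y_{U(t)}(\sigma_t)-Y_{U(t-1)}(\sigma_t)\equiv D_t\pmod{M^k},
$$
where $D_t$ is the real number
$$D_t=-\sum_{i<j}2^{-i-1}\big(U_i(t)-U_i(t-1)\big)\,\xi_i(\sigma_t).$$
By (\ref{innov}) and (\ref{step}), $|D_t|\le3/2$. By Lemma~\ref{classes} and
(\ref{innov}), each $\xi_i(\sigma_t)$ with $i<j$ has conditional mean $0$ given
$\sigma_0,\dots,\sigma_{t-1}$. Thus the $D_t$ are martingale differences.

Since $U(0)=U(mT)=0$ and $Y_0=X$, we get
$X(\sigma_{mT})-X(\sigma_0)\equiv\sum_{t\le mT}D_t$. This sum has second moment at most
$9mT/4$, and Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{Rapid mixing under random updates}

We use two standard facts about logarithmic Sobolev inequalities (see \cite{DS}): a
product of measures satisfies one with the worst constant of its factors, and the uniform
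measure on a set of bounded size satisfies one with a bounded constant. We also need
\begin{equation}\label{ising}
\Ent_\lambda(g^2)\le C\sum_{j=0}^k\E_\lambda\big(g(s)-g(s^j)\big)^2 ,
\end{equation}
where $s^j$ is $s$ flipped at $j$. By \cite[Theorem 1.1]{BD}, this holds for every
zero-field ferromagnetic Ising model, with $C$ depending only on upper bounds for the norm
of the coupling matrix and for the susceptibility $\max_i\sum_j\E s_is_j$. Here the
couplings equal $\frac12\log3$ and $\E s_is_j=2^{-|i-j|}$, so $C$ does not depend on $k$.

\begin{lemma}\label{lsi}
The counter satisfies $\Ent(f^2)\le C\,\D_V(f)$ for all $f$.
\end{lemma}

\begin{proof}
Let $\omega$ consist of the coordinates (\ref{coords}), with their law under $\pi$, and of
independent uniform variables $\theta_0,\dots,\theta_{k+1}\in\{0,1,2\}$. If the one or two
levels containing link $j$ have a common sign $s$, put $\beta_j=s\theta_j$; otherwise put
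$\beta_j=0$. The resulting configuration $\Phi(\omega)$ has law $\pi$. By (\ref{ising})
and tensorization,
$$\Ent(f^2)\le C\sum_x\E\big(f(\Phi(\omega))-f(\Phi(\omega^x))\big)^2,$$
where $x$ runs over the entries of $\omega$, and $\omega^x$ is $\omega$ with entry $x$
replaced by an independent uniform value.

Suppose $x$ is one of $\ell_j,d_j,c_{j+1},p_{j,b},\theta_j,\theta_{j+1}$. Let $R$ be the
set of sites of levels $j$ and $j+1$; references to level $j+1$ are to be ignored if
$j=k$. We claim that $\Phi(\omega)$ and $\Phi(\omega^x)$ lie in the same $R$-class.

First set the bonds in $R$ to $0$. For $i\in\{j,j+1\}$, the key $(i,0)$ now toggles
$\ell_i$ and changes no other coordinate in (\ref{coords}). Combining it with the key
$(i,1)$, we can change $d_i$ by $\pm1$, and hence to any value, with the other coordinates
fixed. After making $\ell_j=d_j=0$, we can add $1$ to any $p_{j,b}$. After making $d_j=M$
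and $d_{j+1}=0$, we can add $1$ to $c_{j+1}$. By repetition these coordinates can be given
any values in $\Z_K$. Finally, give the digits, the bits and the bonds their values in
$\Phi(\omega^x)$. This proves the claim.

The $R$-classes have bounded size, so Lemma~\ref{paths} bounds the term for $x$ by
$C\D_R(f)$. Each site lies in $R$ for only boundedly many $x$.
\end{proof}

\subsection{Auxiliary sites}

Let $\Omega$ be a uniform system on $V$, and let $A$ be a set of new sites. Suppose each
$a\in A$ is given a nonempty set $N(a)\subseteq V$ and, for each $\sigma\in\Omega$, a
nonempty set $S_a(\sigma)\subseteq S_a$ that depends only on the restriction of $\sigma$
to $N(a)$. The uniform system
$$\Omega'=\{(\sigma,\alpha):\ \sigma\in\Omega,\ \alpha_a\in S_a(\sigma)\text{ for all }a\in A\}$$
is a {\bf refinement} of $\Omega$ if:
\begin{enumerate}
\item[(R1)] $|S_a|$ and $|N(a)|$ are bounded, and each $v$ lies in boundedly many $N(a)$;
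\item[(R2)] $\prod_a|S_a(\sigma)|$ does not depend on $\sigma$;
\item[(R3)] $S_a(\sigma)\cap S_a(\tau)\ne\emptyset$ for every move $\{\sigma,\tau\}$ and
every $a$.
\end{enumerate}
By (R2), the uniform measure on $\Omega'$ projects to the uniform measure on $\Omega$.
Given $\sigma$, the auxiliary spins are independent and uniform.

\begin{lemma}\label{refine}
Let $\Omega'$ be a refinement of $\Omega$, let $W\subseteq V$ and $W'=W\cup A$, and let
$\Gamma\ge1$.
\begin{enumerate}
\item[(i)] The kernel $\Pi_{W'}$ acts on the component $\sigma$ as $\Pi_W$.
\item[(ii)] If $\|F-\Pi_WF\|_2^2\le\Gamma\,\D_W(F)$ for all $F$ on $\Omega$, then
$\|f-\Pi_{W'}f\|_2^2\le C\Gamma\,\D_{W'}(f)$ for all $f$ on $\Omega'$.
\item[(iii)] If $\Ent(F^2)\le\Gamma\,\D_V(F)$ for all $F$ on $\Omega$, then
$\Ent(f^2)\le C\Gamma\,\D_{V\cup A}(f)$ for all $f$ on $\Omega'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $R_v=\{v\}\cup\{a:v\in N(a)\}$. By (R3), any move at $v$ in $\Omega$ can be made in
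$\Omega'$ after resetting the auxiliary spins in $R_v$. So the $W'$-classes are the
preimages of the $W$-classes, and (i) follows from (R2).

Given $f$, let $F(\sigma)$ be either $\E[f\mid\sigma]$ or $\E[f^2\mid\sigma]^{1/2}$. Let
$(\sigma,\alpha)$ be uniform, and obtain $\tau$ by updating $\sigma$ at $v$ in $\Omega$.
Obtain $\alpha'$ from $\alpha$ by resampling each auxiliary spin $a\in R_v$ uniformly from
$S_a(\tau)$. Given $(\sigma,\tau)$, the vectors $\alpha$ and $\alpha'$ have the correct
conditional laws for $\sigma$ and $\tau$ respectively. Also, $(\sigma,\alpha)$ and
$(\tau,\alpha')$ lie in the same $R_v$-class. By (\ref{forms}), then Jensen's or
Minkowski's inequality, and then Lemma~\ref{paths},
$$
\D_{\{v\}}(F)\le\frac q2\,\E\big(F(\sigma)-F(\tau)\big)^2
\le\frac q2\,\E\big(f(\sigma,\alpha)-f(\tau,\alpha')\big)^2\le C\,\D_{R_v}(f).
$$
Summing over $v$ gives $\D_W(F)\le C\D_{W'}(f)$ and $\D_V(F)\le C\D_{V\cup A}(f)$. With
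the first and the second choice of $F$, respectively,
\begin{align*}
\|f-\Pi_{W'}f\|_2^2&=\|F-\Pi_WF\|_2^2+\E\Var(f\mid\sigma),\\
\Ent(f^2)&=\Ent(F^2)+\E\Ent(f^2\mid\sigma).
\end{align*}
In each line the last term is at most $C\D_A(f)$, by tensorization over the conditionally
independent auxiliary spins.
\end{proof}

Next we replace the kernels $\Pi_W$ by words of single-site updates.

\begin{lemma}\label{word}
Suppose that a uniform system on $n$ sites satisfies
$\|f-\Pi_Wf\|_2^2\le\Gamma\,\D_W(f)$ for all $f$. For each $\delta\in(0,1)$ there is a
word $u$, whose set of letters is exactly $W$, of length at most
$n+\lceil2q\Gamma n\log(|\Omega|/\delta)\rceil$, such that
$\|P_u(\sigma,\cdot)-\Pi_W(\sigma,\cdot)\|\le\delta$ for all $\sigma$.
\end{lemma}

\begin{proof}
For $v\in W$ we have $P_v\Pi_W=\Pi_WP_v=\Pi_W$. If $\Pi_Wf=0$ and $v$ is uniform in $W$,
then by (\ref{forms}),
$$
\E\|P_vf\|_2^2=\|f\|_2^2-\frac1{|W|}\sum_{v\in W}\|f-P_vf\|_2^2
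\le\Big(1-\frac1{q\Gamma n}\Big)\|f\|_2^2 .
$$
Iterate this for $f={\bf 1}_\tau-\Pi_W{\bf 1}_\tau$, and sum over $\tau$. We find that some
word $u\in W^t$ satisfies
$$\sum_{\sigma,\tau}\big(P_u(\sigma,\tau)-\Pi_W(\sigma,\tau)\big)^2
\le|\Omega|\,e^{-t/(q\Gamma n)} .$$
By Cauchy--Schwarz, $t=\lceil2q\Gamma n\log(|\Omega|/\delta)\rceil$ gives the required
distance. Appending every letter of $W$ once does not increase it.
\end{proof}

\begin{prop}\label{both}
For all large $k$, any system obtained from the counter by one or two refinements has
$n=\Theta(k)$ sites. It has a round $w$ of length at most $L=(1300M)^k$ for which (a) and
(b) of Theorem~\ref{main} hold.
\end{prop}

\begin{proof}
The first assertion follows from (R1). In particular, $\log|\Omega|\le Ck$.

(a) By Lemmas~\ref{lsi} and~\ref{refine}(iii), the system satisfies
$\Ent(f^2)\le C\D_V(f)$. Let $h$ be a probability density with respect to $\pi$; an update
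at $v$ turns it into $P_vh$. Applying the inequality $\Var(\sqrt h)\le\Ent(h)$ on each
$\{v\}$-class, and using (\ref{forms}), we get
$$
\Ent(h)\le C\sum_v\|\sqrt h-P_v\sqrt h\|_2^2\le C\sum_v\big(\Ent(h)-\Ent(P_vh)\big).
$$
So an update at a uniformly random site multiplies the expected entropy by at most
$1-1/(Cn)$. The initial entropy is $\log|\Omega|\le Cn$. Pinsker's and Jensen's
inequalities now give (a).

(b) Let $W_t'$ be $W_t$ together with all the auxiliary sites. By Lemmas~\ref{paths},
\ref{classes} and~\ref{refine}(ii), each $W'_t$ satisfies the hypothesis of
Lemma~\ref{word} with $\Gamma=C\cdot324^k$. Let $u_t$ be the resulting word for
$\delta=M^{-2k}$, and put $w=u_1\cdots u_T$. Then $w$ is a round, and for large $k$ its
length is at most
$$(4M)^{k+1}\cdot Ck^2\,324^k\le(1300M)^k=L .$$

Let $m\le L^{1-\ep}$. By (\ref{M}) we have $m\le(M/32)^k$, so $mT\le4M(M^2/8)^k$. Let $H$
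be the set of configurations for which $X$ is within cyclic distance $z=(M/2)^k$ of its
initial value. Since $X$ is uniform,
$$\pi(H)\le(2z+1)M^{-k}\le3\cdot2^{-k}.$$
By Lemmas~\ref{mart} and~\ref{refine}(i), after $m$ periods of the kernels $\Pi_{W'_t}$
the chain lies outside $H$ with probability at most $9mT/(4z^2)\le9M\cdot2^{-k}$.
Replacing these kernels by the words $u_t$ changes the final law by at most
$mT\delta\le4M\cdot8^{-k}$ in total variation. Therefore
\begin{equation}\label{final}
\|P_w^m(\sigma,\cdot)-\pi\|\ge1-14M\cdot2^{-k},
\end{equation}
which gives (b) for large $k$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
It suffices to find a refinement of the counter that is a nearest-neighbor system on a
tree. For each level add one auxiliary site $a$, its {\em hub}, and let $N(a)$ be the
$B+2$ sites of that level. A spin at the hub is a pair $(v,\eta)$, where $v\in N(a)$ and
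$\eta$ is an assignment of spins to $N(a)\setminus\{v\}$. Let $S_a(\sigma)$ be the set of
pairs for which $\eta$ agrees with $\sigma$. So the hub points at one neighbor and records
all the others.

Condition (R1) is clear, and (R2) holds because $|S_a(\sigma)|=B+2$. If $\sigma$ and $\tau$
differ only at $v\in N(a)$, then the pair pointing at $v$ lies in both $S_a(\sigma)$ and
$S_a(\tau)$. If they differ only outside $N(a)$, the two sets coincide. This gives (R3).

Join each hub $a$ to the sites of $N(a)$. The resulting graph is a tree of maximum degree
$B+2$: hubs and links alternate along a path, and the keys are leaves. On the edge from a
hub with spin $(v,\eta)$ to a site $u$, impose the following constraint. If $u\ne v$, then
$\sigma_u=\eta_u$. If $u=v$, then $\eta$ and $\sigma_u$ together satisfy (\ref{level}).
The assignments that obey all these edge constraints are exactly the configurations of the
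refinement. Now apply Proposition~\ref{both}.
\end{proof}

\section{Proper colorings}

A pairwise constraint can be enforced by paths whose inner vertices have short lists, a
device used for recoloring problems by Bonsma and Cereceda \cite{BC}. We need a version
that also preserves the uniform measure exactly.

\begin{proof}[\bf Proof of Theorem~\ref{color}]
Start with the system on a tree constructed above. All levels look alike, so we may regard
the spins as colors from a palette of bounded size, with the colors used at hubs distinct
from those used at keys and links. Add one more color $*$. Give each site $u$ the list
$S_u$, and delete the edges of the tree. For each former edge $uv$, and each pair
$(x,y)\in S_u\times S_v$ that it forbade, add the following new vertices:
\begin{itemize}
\item one vertex adjacent to $u$ and $v$, with list $\{x,y\}$;
\item for each $x'\in S_u\setminus\{x\}$, a leaf attached to $u$, with list $\{x',*\}$;
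\item for each $y'\in S_v\setminus\{y\}$, a leaf attached to $v$, with list $\{y',*\}$.
\end{itemize}
The new graph is bipartite and planar, and has bounded degree. An assignment $\sigma$ to
the old sites extends to a proper list coloring if and only if it contains no forbidden
pair.

For such $\sigma$ and a new vertex $a$, let $N(a)$ be the set of neighbors of $a$, and let
$S_a(\sigma)$ be the set of colors available at $a$. Condition (R1) is clear. To check
(R2), fix a forbidden pair, and let $I$ and $J$ be the indicators of $\sigma_u=x$ and
$\sigma_v=y$; they are not both $1$. The three groups of vertices above can be colored in
$$2^{1-I-J},\qquad2^{|S_u|-2+I}\qquad\text{and}\qquad2^{|S_v|-2+J}$$
ways, and the product does not depend on $\sigma$.

For (R3), note that $*$ is always available at a leaf. Consider the vertex with list
$\{x,y\}$ and a move at $u$; a move at $v$ is symmetric, and other moves do not affect it.
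If $\sigma_v\ne y$, then $y$ is available both before and after the move. If $\sigma_v=y$,
then $u$ has color $x$ neither before nor after, so $x$ is available.

The list colorings are thus obtained from the counter by two refinements, and
Proposition~\ref{both} applies.
\end{proof}

\section{Comparison with upper bounds}

However many updates are inserted, the delay cannot be worse than exponential in systems
like ours. The proof is the cut argument used for averaging algorithms by Nedi\'c,
Olshevsky, Ozdaglar and Tsitsiklis \cite{NOOT}. Write $\pi_*=\min_\sigma\pi(\sigma)$.

\begin{prop}\label{upper}
In any system with irreducible Glauber dynamics, the law $\mu$ after any $m$ rounds, from
any initial state, satisfies
$$\|\mu-\pi\|\le\tfrac12\,\pi_*^{-1/2}\exp(-m\pi_*^3/4).$$
In particular, $e^{{\rm O}(n)}$ rounds suffice in an irreducible uniform system with
boundedly many spins per site.
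\end{prop}

\begin{proof}
Let $f+1$ be the density at the start of a round, and assume $f\ne0$. Since $f$ has mean
$0$, its range has length at least $\|f\|_2$. So two consecutive values of $f$ differ by
some $g\ge\|f\|_2/|\Omega|\ge\pi_*\|f\|_2$. Cut $\Omega$ in two at this gap.

An update at a site with no move across the cut only averages values on the same side, so
it does not narrow the gap. By irreducibility, the round includes a site that does have a
move across the cut. The first update at such a site equalizes two values that differ by
at least $g$, and so lowers the squared norm by at least $\pi_*g^2/2$. Thus each round
multiplies $\|f\|_2^2$ by at most $1-\pi_*^3/2$. Initially $\|f\|_2^2\le1/\pi_*$, and the
total variation distance is at most $\|f\|_2/2$.
\end{proof}

Now let us count the inserted updates. Suppose Glauber dynamics has spectral gap $\gamma$.
It follows from Gaitonde and Mossel \cite[Theorem 1.3]{GM} that every round $w$ of length
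at most $L$ satisfies
$$\|P_wf\|_2^2\le\Big(1-\frac{\gamma}{8L}\Big)\|f\|_2^2\qquad\text{whenever }\E f=0 .$$
In our systems $\gamma\ge c/n$, by the logarithmic Sobolev inequality, and
$\log(1/\pi_*)={\rm O}(n)$. So ${\rm O}(n^2L)$ such rounds always suffice. An exponential
delay therefore requires exponentially long rounds, and the exponent $1-\ep$ in
Theorem~\ref{main} cannot be replaced by any number above $1$. A polynomial number of
insertions still produces a polynomial delay.

\begin{prop}
Fix $\kappa\ge1$ and $\ep\in(0,1)$. There is $c>0$ such that, for all large $n$, some
uniform nearest-neighbor system on an $n$-vertex forest, with degrees and spin sets bounded
in terms of $\ep$, has the following properties. Glauber dynamics mixes in
${\rm O}(n\log n)$ steps, but some round of length at most $2n^\kappa$, repeated up to
$cn^{\kappa(1-\ep)}$ times from any state, leaves the chain at distance at least
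$1-n^{-c}$ from $\pi$.
\end{prop}

\begin{proof}
Take the tree from \S2 with the largest $k$ for which $(1300M)^k\le n^\kappa$. It has
${\rm O}(\log n)$ sites. Make up the total to $n$ with isolated sites carrying independent
fair bits, and append these sites to $w$. The logarithmic Sobolev inequality tensorizes,
so the proof of (a) is unchanged. The bound (\ref{final}) gives the rest.
\end{proof}

Whoever inserts the updates needs a little foresight. Suppose the updates inserted before
the random site $v_t$ depend only on $v_1,\dots,v_{t-1}$. Then the proof of
Theorem~\ref{main}(a) still applies, since the inserted updates cannot increase entropy.
Knowing $v_t$ one step in advance is enough to cause the full delay: one simply surrounds
$v_t$ with the rest of a copy of $w$.

\subsection{Soft constraints}

Lemma~\ref{classes} depends on a quantity that is conserved exactly when some sites are
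frozen and the others are updated, although it is not a function of the frozen spins. No
such quantity exists when every assignment of spins has positive probability. Our argument
therefore leaves the following open.

\begin{question}
Consider Ising models with bounded couplings of either sign, on graphs of bounded degree,
for which Glauber dynamics mixes in ${\rm O}(n\log n)$ steps. Does a number of rounds
polynomial in $n$ always suffice for mixing, however the rounds are chosen?
\end{question}

For ferromagnets started from the all-plus state the answer is yes, by \cite{PW}, because
any $m$ rounds can be censored down to $m$ uniformly random updates.

\begin{thebibliography}{99}

\bibitem{AAV} A. Anshu, I. Arad and T. Vidick, Simple proof of the detectability lemma and
spectral gap amplification, {\em Phys. Rev. B} {\bf 93} (2016), 205142.

\bibitem{BD} R. Bauerschmidt and B. Dagallier, Log-Sobolev inequality for near critical
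Ising models, {\em Comm. Pure Appl. Math.} {\bf 77} (2024); arXiv:2202.02301.

\bibitem{BR} A. Blanca and M. T. Rafid, Optimal mixing of the systematic scan dynamics via
approximate tensorization of entropy, arXiv:2609.05750.

\bibitem{BC} P. Bonsma and L. Cereceda, Finding paths between graph colourings:
PSPACE-completeness and superpolynomial distances, {\em Theoret. Comput. Sci.} {\bf 410}
(2009), 5215--5226.

\bibitem{COK} J. Czartowski, A. de Oliveira Junior and K. Korzekwa, Thermal recall:
memory-assisted Markovian thermal processes, arXiv:2303.12840.

\bibitem{DS} P. Diaconis and L. Saloff-Coste, Logarithmic Sobolev inequalities for finite
Markov chains, {\em Ann. Appl. Probab.} {\bf 6} (1996), 695--750.

\bibitem{ES} R. G. Edwards and A. D. Sokal, Generalization of the
Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm,
{\em Phys. Rev. D} {\bf 38} (1988), 2009--2012.

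\bibitem{GM} J. Gaitonde and E. Mossel, Comparison theorems for the mixing times of
systematic and random scan dynamics, arXiv:2410.11136.

\bibitem{HDMR} B. He, C. De Sa, I. Mitliagkas and C. R\'e, Scan order in Gibbs sampling:
models in which it matters and bounds on how much, {\em NeurIPS} 2016; arXiv:1606.03432.

\bibitem{Ho} A. E. Holroyd, Some circumstances where extra updates can delay mixing,
{\em J. Stat. Phys.} {\bf 145} (2011), 1649--1652.

\bibitem{Ko} A. Komisarski, Compositions of conditional expectations, Amemiya--And\^o
conjecture and paradoxes of thermodynamics, {\em J. Funct. Anal.} {\bf 273} (2017).

\bibitem{KM} E. Kopeck\'a and V. M\"uller, A product of three projections,
{\em Studia Math.} {\bf 223} (2014), 175--186.

\bibitem{NOOT} A. Nedi\'c, A. Olshevsky, A. Ozdaglar and J. N. Tsitsiklis, On distributed
averaging algorithms and quantization effects, {\em IEEE Trans. Automat. Control}
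{\bf 54} (2009), 2506--2517.

\bibitem{Pa} A. Paszkiewicz, In the Amemiya--Ando problem 3 is enough, arXiv:1208.0905.

\bibitem{PW} Y. Peres and P. Winkler, Can extra updates delay mixing?,
{\em Comm. Math. Phys.} {\bf 323} (2013), 1007--1016.

\bibitem{RR} G. O. Roberts and J. S. Rosenthal, Surprising convergence properties of some
simple Gibbs samplers under various scans, {\em Int. J. Stat. Probab.} {\bf 5} (2016).

\end{thebibliography}

\end{document}
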